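# How Many Labels Survive Un-noising? A Trichotomy for Label Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized response can be "un-noised": an adversary learns the labeling rule from the perturbed labels and applies it to the public features. We ask how certain such an adversary becomes. Suppose that the rule is drawn from a class with VC dimension $d$ and star number $s$, and that $n$ labels are released with $\epsilon$-label differential privacy. We prove that, in expectation, only $O(s(1+\tau)/\epsilon^2)$ users have instance-based privacy loss at most $\tau$, however large $n$ is. The bound is tight and contains neither a factor of $d$ nor a logarithm. Up to constants, the least expected loss compatible with given $d$ and $s$ is $\log(1+n\epsilon^2/d)+n\epsilon^2/s$. For each fixed class the least expected loss is constant, logarithmic or linear in $n$, and we find the leading constant in each case. Thresholds force a linear loss, while intervals and halfspaces force only a logarithmic one.

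## 1 Introduction

Under label differential privacy (label DP), features are published and each binary label is flipped at random. Busa-Fekete, Muñoz Medina, Syed and Vassilvitskii [1] measure what such a release reveals by the *instance-based privacy loss*, the change in the log-odds of a user's true label. They motivate it with points on a line labeled by a threshold, where a classifier trained on the noisy labels recovers nearly all the true ones.

Their analysis, however, concerns an adversary who knows the conditional label distribution in advance, as does the auditing theory of [2]. In the threshold example that adversary knows every label before anything is released. We study the adversary of the example itself, who has to learn the rule from the release. Wu et al. [13] show that such an adversary can be *accurate*. We ask how *confident* it becomes, since confidence is what the privacy loss measures. Ghosh and Kleinberg [5] bound the worst-case change in odds that a private mechanism can cause under correlated priors. Our question is how much loss is unavoidable for a typical user.

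The answer involves the star number $s$ of Hanneke and Yang [9], and the closest earlier results concern classification with abstention [3, 4, 11]. Without noise, $n$ labels leave an expected fraction at most $s/(n+1)$ of the population undetermined [6]. With noise, the established method abstains wherever the rules in a confidence ball disagree [4], which multiplies the radius of the ball by a factor of up to $s$. With the rates of [12], this method bounds the number of users with loss at most $\tau$ by $s(d+\tau)/\epsilon^2$, up to logarithms.

We remove both the VC dimension and the logarithms, obtaining the optimal bound. We then determine the least expected loss, which shows that equally learnable classes can differ exponentially in the loss they force. Proofs are in the appendices.

## 2 Privacy when the labeling rule is unknown

Fix $0<\epsilon\le1$ and the flipping probability $\pi=1/(1+e^\epsilon)$. As in [1], let $h(z)=(2z-1)\log\frac z{1-z}$. The expected loss caused by one report alone is $h(\pi)=\epsilon\tanh(\epsilon/2)$. We write
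$$N=n\,h(\pi)\in[0.46\,n\epsilon^2,\ 0.5\,n\epsilon^2].$$
The letters $c,C$ denote positive absolute constants that may change from line to line. Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ contain at least two rules.

**Definition 1.** *A population is a pair of finitely supported distributions, $\mu$ on $\mathcal X$ and $\rho$ on $\mathcal F$. A rule $F\sim\rho$ and features $X_1,\dots,X_n\sim\mu$ are drawn independently, and $Y_i=F(X_i)$. The release is $\tilde{\mathcal D}_n=(X_i,\tilde Y_i)_{i\le n}$, where the report $\tilde Y_i$ is $Y_i$ flipped independently with probability $\pi$.*

The adversary knows the population but not $F$, and is computationally unbounded.

**Definition 2.** *With $q_i=\mathbf P(Y_i=1\mid\tilde{\mathcal D}_n)$, the privacy loss of user $i$ is*
$$\nu_i=(2Y_i-1)\log\frac{q_i}{1-q_i}.$$

This is the loss of [1], conditioned on the whole release and measured from even odds. Measuring from the base rate $p_+=\mathbf P(Y_i=1)$ changes it by at most $|\log\frac{p_+}{1-p_+}|$. It includes what is learned about a user from other users, which DP does not promise to limit.

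**Definition 3** ([9]). *Points $x_1,\dots,x_k$ form a star if there are $f,g_1,\dots,g_k\in\mathcal F$ such that $g_j(x_i)\ne f(x_i)$ exactly when $i=j$. The star number $s$ is the supremum of the sizes of stars.*

Writing $d$ for the VC dimension, we have $1\le d\le s\le\infty$.

## 3 Tail of the privacy loss

A publisher who cannot protect everyone might hope to keep the loss below some $\tau$ for most users. Our main result caps the number of such users independently of $n$.

**Theorem 1.** *For every class, population, $n\ge1$ and $\tau\ge0$,*
$$\mathbf E\,\#\{i:\nu_i\le\tau\}\le C\,\frac{s(1+\tau)}{\epsilon^2}.$$

The bound is tight. Take $n=\lfloor s\tau/(8h(\pi))\rfloor$. If $\tau\ge4\log(s+1)+8$, every class with star number $s$ has a population with $\mathbf P(\nu_1\le\tau)\ge1/2$. For the class of all labelings of $s$ points, this holds for every $\tau\ge4$.

The proof starts from an anti-concentration inequality. Draw $k$ rules from the posterior and take the union of their positive sets. If a user's odds are about $1/k$, her membership in the union is correlated with the noise in her own report. These unions have VC dimension at most $s+1$, so they cannot correlate much with noise. Hence few users can sit at any one level of odds.

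It remains to move users through $\tau$ levels using $O(s/\epsilon^2)$ reports per level. The difficulty is that some users fall behind. Taking the union over many independent runs of the whole attack shows that these users can be moved forward much more cheaply than the rest.

## 4 Expected privacy loss

The expected loss $\mathbf E\nu_1=\mathbf E\,h(q_1)$ is the Jeffreys functional of [1], with the release in place of the feature vector.

**Definition 4.** *The unavoidable loss of a class is $L_n(\mathcal F)=\inf\mathbf E\nu_1$, where the infimum is over all populations.*

The population may depend on $n$. If $\mathcal F$ is closed under complement, we can complement $F$ according to a hidden fair coin. Since $h$ is convex, this does not increase $\mathbf E\nu_1$. For such classes the infimum is therefore unchanged if we require $\mathbf P(Y_1=1\mid X_1)\equiv1/2$, in which case the single-user formula of [1] gives only $h(\pi)$.

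Let $\mathcal B_{d,s}$ be the class of subsets of size at most $d$ of an $s$-point domain. It has VC dimension $d$ and star number $s$.

**Theorem 2.** *Let $d<\infty$, and read $N/\infty$ as $0$.*

*(a) Every class satisfies $L_n(\mathcal F)\ge c\,\big(\log(1+N/d)+N/s\big)-C$.*

*(b) For all $1\le d\le s\le\infty$, $\ L_n(\mathcal B_{d,s})\le\log(2+N/d)+4N/s+3$.*

*(c) Every class satisfies $L_n(\mathcal F)\le\log(k+1)+2N/k+1$ for each integer $1\le k\le s$.*

Thus (a) is the best possible bound in terms of $(n,\epsilon,d,s)$, up to constants. It is also tight for every individual class once $N\ge s\log(s+1)$. Below that range we do not determine $L_n$ class by class.

For the asymptotics, define
$$r_{\mu,f}(x)=\min\{\mu(g\ne f):g\in\mathcal F,\ g(x)\ne f(x)\},\qquad \kappa(\mathcal F)=\inf_{\mu,\ f\in\mathcal F}\mathbf E_{X\sim\mu}\,r_{\mu,f}(X),$$
with $\min\emptyset=\infty$. Here $r_{\mu,f}(x)$ is the fraction of the population that must be relabeled in order to change the label of $x$.

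**Theorem 3.** *Fix $\mathcal F$ and $\epsilon$, and let $n\to\infty$.*

*(i) If $d=\infty$, then $L_n(\mathcal F)=h(\pi)$ for every $n$.*

*(ii) If $d<\infty=s$, then $\log n-\log\log n-O(1)\le L_n(\mathcal F)\le\log n+O(1)$.*

*(iii) If $s<\infty$, then $L_n(\mathcal F)=(\kappa(\mathcal F)+o(1))\,n\,h(\pi)$, and $\frac1{2s}\le\kappa(\mathcal F)\le\frac1s$.*

## 5 Examples

**Thresholds.** Here $s=2$, so $\kappa\ge1/4$. For $2k$ equally likely points with the threshold in the middle, $\mathbf E\,r_{\mu,f}=(k+1)/(4k)$. Hence $\kappa=1/4$. In the motivating example of [1], one user's expected loss is asymptotically at least a quarter of the nominal losses of all $n$ users combined.

**Intervals.** Here $d=2$ and $s=\infty$, so $L_n\sim\log n$. One extra parameter barely affects learnability, but it reduces the unavoidable loss exponentially.

**Halfspaces in $\mathbb R^D$, $D\ge2$.** The VC dimension is $D+1$. On the moment curve $(t,\dots,t^D)$, the inequalities $\prod_a(t-t_a)^2\le0$ realize $\mathcal B_{\lfloor D/2\rfloor,\infty}$. Theorem 2(b) and inequality (6) below give $L_n=\log(N/D)+O(\log\log(N/D))$, uniformly for $N\ge10D$.

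## A Proof of Theorem 1

Assume $s<\infty$ and put $m=s/\epsilon^2\ge1$.

An *instance* is a random label vector $Y$ on a finite set of users whose support has star number at most $s$. A population conditioned on its features is an instance. Instances are closed under conditioning, restricting to a subset of users, and complementing coordinates.

A *history* $H$ is the transcript of a procedure that reads reports adaptively, possibly using independent coins. Given $(H,Y)$, the unread reports are still independent noisy copies of their labels. Write $q_i(H)=\mathbf P(Y_i=1\mid H)$. If $H'$ extends $H$, then $\mathbf E[q_i(H')\mid H]=q_i(H)$.

We use two known facts. First, let $\mathcal U$ be a family of sets with VC dimension at most $v$, where $v\ge1$, and let $\zeta_i$ be independent centered variables. Then
$$\mathbf E\sup_{U\in\mathcal U}\Big|\sum_{i\in U}\zeta_i\Big|\le C\sqrt{v\sum\nolimits_i\mathbf E\zeta_i^2}.\tag{1}$$
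This follows from symmetrization, Dudley's integral, and Haussler's packing bound [10] for the measure proportional to $\zeta_i^2$.

Second, unions of sets $\{i:y_i=1\}$, with $y$ in the support of an instance, have VC dimension at most $s+1$ (cf. [7]). Indeed, if they shatter $v$ users, each singleton among these users is the trace of a single $y$. Taking one of these vectors as the center gives a star on the other $v-1$ users.

### A.1 Anti-concentration

The next lemma uses a discrete form of Stein's identity. For a different comparison between a leave-one-out sum and a Rademacher average, see [8, Lemma 7].

**Lemma 1.** *Let $H$ be a history, $T$ a fixed set of users, and $A\subseteq T$ a set of unread users determined by $H$. Let $0<a<b\le1/2$, and let $K\ge1$ be an integer with*
$$(K-1)\,\mathbf E\min\{1,q_i(H)/a\}\le\tfrac12\quad\text{for all }i\in T.\tag{2}$$
*Let $q_i^-$ be the probability of $Y_i=1$ given $H$ and the reports of $A\setminus\{i\}$. Then*
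$$\sum_i\mathbf P(i\in A,\ a<q_i^-\le b)\le C\log(2b/a)\sqrt{m\,\mathbf E|A|/K}.$$

*Proof.* Put $\ell_i=\log\frac{q_i^-}{1-q_i^-}$ and fix an integer $1\le k\le1/a$. A *run* draws $Y$, the reports and $H$, and then draws $k$ independent samples from the law of $Y$ given $H$ and the reports of $A$. Let $U$ be the set of users labeled $1$ by some sample, and set
$$\zeta_i=\mathbb I\{i\in A\}\big(\tilde Y_i-\mathbf E[\tilde Y_i\mid Y_i]\big),\qquad \varphi(t)=1-(1+e^t)^{-k}.$$
Given everything but the samples, a user $i\in A$ lies in $U$ with probability $\varphi(\ell_i+\epsilon(2\tilde Y_i-1))$. Averaging over $\tilde Y_i$ first, we get
$$\mathbf E[\zeta_i\mathbb I\{i\in U\}]=\pi(1-\pi)\,\mathbf E\big[\mathbb I\{i\in A\}\big(\varphi(\ell_i+\epsilon)-\varphi(\ell_i-\epsilon)\big)\big].$$
The function $\varphi$ is increasing, and $\varphi'(t)=ke^t(1+e^t)^{-k-1}\ge e^{-2-2e^2}$ when $|t+\log k|\le2$. Therefore
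$$\mathbf E[\zeta_i\mathbb I\{i\in U\}]\ge c\,\epsilon\,\mathbf P(i\in A,\ |\ell_i+\log k|\le1).\tag{3}$$

Take $K$ independent runs, indexed by $r$, and let $U^*=\bigcup_rU^r$. We have $\mathbf P(i\in U)\le\mathbf E\min\{1,kq_i(H)\}$. By (2), any $K-1$ runs all miss a given $i\in T$ with probability at least $1/2$. Since $\mathbf E\zeta_i^r=0$, independence gives
$$\mathbf E[\zeta_i^r\mathbb I\{i\in U^*\}]=\mathbf P\Big(i\notin\bigcup_{r'\ne r}U^{r'}\Big)\,\mathbf E[\zeta_i^r\mathbb I\{i\in U^r\}]\ge\tfrac12\,\mathbf E[\zeta_i\mathbb I\{i\in U\}].$$

Given all the $(H^r,Y^r)$, the variables $\sum_r\zeta_i^r$ are centered and independent across $i$, with total variance at most $\sum_r|A^r|$. The set $U^*$ belongs to a fixed family of VC dimension at most $s+1$. By (3), (1) and Jensen's inequality,
$$cK\epsilon\sum_i\mathbf P(i\in A,\ |\ell_i+\log k|\le1)\le\mathbf E\sum_{i\in U^*}\sum_r\zeta_i^r\le C\sqrt{sK\,\mathbf E|A|}.$$
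If $a<q_i^-\le b$, then $|\ell_i+\log k|\le1$ for some power of two $k\ge1$ in $(1/(4b),1/a)$. Summing over these at most $C\log(2b/a)$ values of $k$ proves the lemma. ∎

### A.2 A preliminary bound

For a history $H$, write $p_i=\min\{q_i(H),1-q_i(H)\}$.

**Lemma 2.** *In a population, let $H$ consist of all the features and the first $n\ge1$ reports, and let $i>n$. For $0<\alpha\le1/2$, the quantity $\psi_n=\mathbf E\,p_i^\alpha$ is at most $Cm/(\alpha^2n)$.*

*Proof.* The map $q\mapsto\min\{q,1-q\}^\alpha$ is concave, so more information can only decrease its mean. In particular, $\psi_n$ is nonincreasing.

Take $2n+1$ users. For each integer $l\ge0$, let $A_l=\{i>n:e^{-l-1}<p_i^\alpha\le e^{-l}\}$. For $i\in A_l$, let $p_i^-$ be the value of $p_i$ after also reading $A_l\setminus\{i\}$, and put $V_i=e^l(p_i^-)^\alpha$. By concavity,
$$(n+1)\psi_{2n}\le\sum_le^{-l}\,\mathbf E\sum_{i\in A_l}V_i,\qquad \mathbf E[V_i^{1/\alpha}\mid H]\le e^{l/\alpha}p_i\le1.$$
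Let $\delta=1/(16e)$. Since $1/\alpha\ge2$,
$$V_i\le\delta+\delta V_i^{1/\alpha}+\delta^{-1}\mathbb I\{\delta<V_i\le1/\delta\}.$$
The last event confines $p_i^-$ to an interval $(a,b]$ with $b\le1/2$ and $\log(2b/a)\le C/\alpha$. Apply Lemma 1 with $K=1$ to the labels and to their complements, and average over the features. With $B=\sum_le^{-l}\mathbf E|A_l|\le e(n+1)\psi_n$, Cauchy–Schwarz gives
$$(n+1)\psi_{2n}\le2\delta B+\frac C\alpha\sum_le^{-l}\sqrt{m\,\mathbf E|A_l|}\le2\delta B+\frac C\alpha\sqrt{mB}\le4\delta B+\frac{Cm}{\alpha^2}.$$
Thus $2n\psi_{2n}\le\frac12n\psi_n+Cm/\alpha^2$. Induction from $\psi_1\le1$ handles powers of two, and monotonicity handles all other $n$. ∎

### A.3 Amplification at linear cost

We first turn Lemma 1 into a guarantee for each user.

**Lemma 3.** *In the setting of Lemma 1, suppose that $\mathbf P(i\in A)\le\beta$ for all $i$. For every integer $M\ge1$ there is a random set $S\subseteq T$ with $|S|\le M$, independent of everything else, with the following property. If $H'$ consists of $H$, $S$ and the reports of $A\cap S$, then every $i\in T$ satisfies*
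$$\mathbf P(i\in A\setminus S,\ a<q_i(H')\le b)\le C\log(2b/a)\sqrt{\frac{m\beta}{KM}}.$$

*Proof.* Let $u(i,S)$ be this probability for a fixed set $S$. Given any distribution on $T$, draw $i_0,\dots,i_M$ independently from it. Let $T'$ be the set of values drawn, and let $S_t=\{i_{t'}:t'\ne t\}$.

If $i_t$ is drawn more than once, then $u(i_t,S_t)=0$. Otherwise $S_t=T'\setminus\{i_t\}$. Lemma 1 applied to $A\cap T'$ therefore gives
$$\sum_tu(i_t,S_t)\le C\log(2b/a)\sqrt{m\beta(M+1)/K}.$$
By exchangeability, $\mathbf E\,u(i_0,S_0)$ obeys the claimed bound, and $S_0$ is independent of $i_0$. The minimax theorem for the finite game with payoff $u$ completes the proof. ∎

The following procedure *discards* some users and *keeps* the others. It reads reports only from discarded users. Set
$$\beta_j=8^{-j},\qquad G_j=2^j+\log(3/\beta_{j+2}),$$
so that $G_{j+1}=2G_j-\log(3/\beta_{j+1})$.

**Lemma 4.** *Let $j\ge4$ and $0<\lambda\le\beta_j/6$. For every instance with $\mathbf P(Y_i=1)\le\lambda$ for all $i$, there is a procedure that discards at most $C2^jm$ users in expectation, and whose history $H$ satisfies*
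$$\mathbf P\big(i\text{ is kept and }q_i(H)>\lambda e^{-G_j}\big)\le\beta_j\quad\text{for every }i.$$

*Proof.* We construct the procedures inductively, together with bounds $w_j$ on the expected number of discards that hold for all instances and all admissible $\lambda$.

For $j=4$, apply Lemma 3 to the empty history, with $A=T$ the set of all users, $K=\beta=1$, $a=\lambda e^{-G_4}$ and $b=3\lambda/\beta_4$. The ratio $b/a$ is an absolute constant, so some $M\le Cm$ makes the bound at most $\beta_4/3$. Read and discard $S$. By Markov's inequality, the resulting posterior exceeds $b$ with probability at most $\beta_4/3$. So we can take $w_4=Cm$.

For the step from $j$ to $j+1$, let $\lambda\le\beta_{j+1}/6$ and $K=4^j$.

*Step 1: run the procedure twice.* Run procedure $j$. Then run it again on the kept users whose posterior is at most $\lambda e^{-G_j}$, using their conditional law as the instance and $\lambda e^{-G_j}$ as the parameter. Let $H$ be the combined history, and put
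$$\lambda_1=\lambda e^{-2G_j},\qquad A^+=\{i\text{ kept}:q_i(H)>\lambda_1\}.$$
A member of $A^+$ violated the target of one of the two calls, so $\mathbf P(i\in A^+)\le2\beta_j$. This step discards at most $2w_j$ users in expectation.

*Step 2: set aside users who are often discarded.* Let $T$ be the fixed set of users whose probability of being discarded in Step 1 is at most $1/(8K)$. At most $16Kw_j$ users lie outside $T$. Discard $A^+\setminus T$ without reading it. The expected size of this set is at most $32K\beta_jw_j=2^{5-j}w_j$.

*Step 3: treat the rest of $A^+$.* Put
$$A=A^+\cap T,\qquad a=3\lambda_1/\beta_{j+1}=\lambda e^{-G_{j+1}},\qquad b=3\lambda/\beta_{j+1}\le\tfrac12.$$
For $i\in T$, since $j\ge4$,
$$\mathbf E\min\{1,q_i(H)/a\}\le\mathbf P(q_i(H)>\lambda_1)+\frac{\lambda_1}a\le\frac1{8K}+2\beta_j+\frac{\beta_{j+1}}3\le\frac1{2K}.$$
So (2) holds. Also $\log(2b/a)\le C2^j=C\sqrt K$. The bound of Lemma 3, with $\beta=2\beta_j$, is therefore at most $C\sqrt{m\beta_j/M}$. Some $M\le Cm/\beta_j$ makes this at most $\beta_{j+1}/3$. Read and discard $A\cap S$, whose expected size is at most $2\beta_jM\le Cm$. Let $H'$ be the final history.

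If $i$ is kept and $q_i(H')>a$, then one of three events occurs:

- $q_i(H)\le\lambda_1$ and $q_i(H')>a$. This has probability at most $\lambda_1/a=\beta_{j+1}/3$.
- $q_i(H')>b$. This has probability at most $\lambda/b=\beta_{j+1}/3$.
- $i\in A\setminus S$ and $a<q_i(H')\le b$. This has probability at most $\beta_{j+1}/3$.

This proves the guarantee for $j+1$, with $w_{j+1}=2(1+2^{4-j})w_j+Cm$, where $C$ does not depend on $j$. Since $\prod_j(1+2^{4-j})$ converges, $w_j\le C2^jm$. ∎

### A.4 Completing the proof

We may assume $\tau\ge1$ and $n\ge2$. Reveal the features and read the first $\lfloor n/2\rfloor$ reports. Let $Q$ be the set of remaining users, with $p_i$ as in Section A.2. By exchangeability, it suffices to count users in $Q$.

Lemma 2 gives $\mathbf E\sum_{i\in Q}p_i^\alpha\le Cm/\alpha^2$. Taking $\alpha=1/2$ and $\alpha=1/t$,
$$\mathbf E\sum_{i\in Q}\sqrt{p_i}\le Cm,\qquad\mathbf E\,\#\{i\in Q:p_i>e^{-t}\}\le Cmt^2\quad(t\ge2).\tag{4}$$

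Condition on what has been revealed, and complement coordinates so that $\mathbf P(Y_i=1)=p_i$ on $Q$. This leaves $\nu_i$ unchanged. If $\nu_i\le\tau$, then either $Y_i=1$ or the posterior given the full release satisfies $q_i\ge1/(1+e^\tau)$. By Markov's inequality, every history $H$ satisfies
$$\mathbf P(\nu_i\le\tau\mid H)\le3e^\tau q_i(H).\tag{5}$$

Let $j\ge4$ be least with $2^j\ge\tau$, and let $\lambda=\beta_j/6$. We bound the expected number of users with $\nu_i\le\tau$ in three groups that cover $Q$.

- Users with $p_i>\lambda$ contribute at most $Cmj^2\le Cm\tau$, by (4).
- Users with $p_i\le e^{-2\tau}$ contribute at most $3\,\mathbf E\sum_{i\in Q}\sqrt{p_i}\le Cm$, by (5) and (4).
- The other users form a set $R$ with $\mathbf E|R|\le Cm\tau^2$, by (4).

Apply Lemma 4 to $R$. Count all discarded users and all kept users who miss the target, and use (5) for the rest. Since $G_j\ge\tau$ and $\beta_j\le\tau^{-3}$, the contribution of $R$ is at most
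$$C2^jm+\big(\beta_j+3e^\tau\lambda e^{-G_j}\big)\,\mathbf E|R|\le Cm\tau.\qquad∎$$

## B Proof of Theorem 2

**Part (a).** Conditioning on the release shows that $\mathbf P(\nu_1\le-t)\le e^{-t}$ for $t>0$. So the negative part of $\nu_1$ has mean at most $1$.

Choose $\tau$ so that the bound of Theorem 1 equals $n/2$. If $\tau\ge0$, then $\mathbf E\nu_1\ge\tau/2-1$. Together with $\mathbf E\nu_1\ge0$, this gives $L_n\ge cN/s-C$ in all cases.

For the logarithmic term we use a bound of Massart and Nédélec [12]. Suppose that labels from a rule in a class of VC dimension at most $d$ are flipped with probability $(1-\theta)/2$. If $n'\theta^2\ge d$, then empirical risk minimization on $n'$ examples disagrees with the true rule on expected mass at most $Cd\log(en'\theta^2/d)/(n'\theta^2)$.

Apply this to users $2,\dots,n$ with $\theta=\tanh(\epsilon/2)$. The Bayes predictor of $Y_1$ does at least as well, so $p=\min\{q_1,1-q_1\}$ satisfies $\mathbf Ep\le Cd\log(eN/d)/N$ when $N\ge5d$. Since $h(p)\ge\log(1/p)-2$, Jensen's inequality yields
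$$L_n\ge\log(N/d)-\log\log(eN/d)-C\qquad(N\ge5d).\tag{6}$$
Averaging the two lower bounds and adjusting constants proves (a).

**An upper bound for any population.** Let $\Lambda_g$ be the likelihood of the reports under rule $g$. Choose $g^*=g^*(F,X_1)$ in the support of $\rho$ with $g^*(X_1)\ne F(X_1)$. Then
$$\nu_1\le\log\frac{\sum_g\rho(g)\Lambda_g}{\Lambda_F}+\log\frac{\Lambda_F}{\rho(g^*)\Lambda_{g^*}}.$$
The first ratio has mean $1$, so its logarithm has nonpositive mean. Each user on whom $F$ and $g^*$ differ adds $h(\pi)$ to the mean of the second term. Hence
$$\mathbf E\nu_1\le\mathbf E\log\frac1{\rho(g^*)}+h(\pi)+N\,\mathbf E\,\mu(F\ne g^*).\tag{7}$$

**Part (c).** Take $\mu$ uniform on a star of size $k$, and $\rho$ uniform on its $k+1$ rules. A suitable $g^*$ always exists, with $\mu(F\ne g^*)\le2/k$. Now apply (7).

**Part (b).** Take $\mu$ uniform on $d$ disjoint blocks of $k=\min\{\lfloor s/d\rfloor,\lceil N/d\rceil\}$ points. Independently in each block, let $F$ be uniform over the empty set and the $k$ singletons. The posterior factorizes over blocks. The argument for (7), applied within the block of $X_1$, gives
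$$\mathbf E\nu_1\le\log(k+1)+1+\frac{2N}{dk}.$$
Finally, $k+1\le2+N/d$ and $2N/(dk)\le\max\{4N/s,2\}$. ∎

**Tightness of Theorem 1.** The stated choice of $n$ has $N\le s\tau/8$. In the population of part (c) with $k=s$, the positive part of $\nu_1$ has mean at most $\log(s+1)+\tau/4+2\le\tau/2$. For all labelings of $s$ points, equation (8) below bounds this mean by $3/2+\tau/8\le\tau/2$. In both cases Markov's inequality gives $\mathbf P(\nu_1\le\tau)\ge1/2$.

## C Proof of Theorem 3

**Part (i).** The loss $\nu_1$ is the sum of two terms. One is the loss computed without $\tilde Y_1$, whose mean is nonnegative. The other is $\pm\epsilon$, with mean $h(\pi)$. So $L_n\ge h(\pi)$.

Conversely, take $\mu$ uniform on $k$ shattered points, with independent uniform labels. Only reports at the same point as $X_1$ matter, so
$$\mathbf E\nu_1=h(\pi)\Big(1+\frac{n-1}k\Big).\tag{8}$$
Let $k\to\infty$.

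**Part (ii).** Combine (6) with Theorem 2(c) for $k=\lceil N\rceil$.

**Part (iii).** The uniform distribution on a largest star gives $\kappa\le1/s$.

For the lower bound on $\kappa$ we use a covering argument, as in [9]. Within the support of $\mu$, the set $\{r_{\mu,f}\le t\}$ is a union of sets $\{g\ne f\}$ of mass at most $t$. In a minimal subcover, each set has a point belonging to no other, and these points form a star. Thus $\mu(r_{\mu,f}\le t)\le st$, and
$$\mathbf E\,r_{\mu,f}\ge\int_0^{1/s}(1-st)\,dt=\frac1{2s}.$$

For the upper bound on $L_n$, fix $\delta\in(0,1)$ and choose $(\mu,f)$ with $\mathbf E\,r_{\mu,f}\le\kappa+\delta$. For each $x$ in the support of $\mu$, let $g_x$ attain $r_{\mu,f}(x)$. Let $\rho$ give mass $1-\delta$ to $f$ and spread the rest evenly over the $g_x$. In (7), take $g^*=g_{X_1}$ when $F=f$, and otherwise take whichever of $f$ and $g_{X_1}$ disagrees with $F$ at $X_1$. This gives $L_n\le(\kappa+2\delta)N+O_\delta(1)$.

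For the lower bound on $L_n$, take any population. Let $W$ be the prior mass of the rules that agree with $F$ on $X_1,\dots,X_n$. Then
$$\nu_1\ge\log W+\min_{g\in\mathcal F:\ g(X_1)\ne F(X_1)}\log\frac{\Lambda_F}{\Lambda_g}.$$
The quantity $\mathbf E\log(1/W)$ is the entropy of the labels given the features, which is at most $d\log(n+1)$ by Sauer's lemma. Moreover,
$$\log\frac{\Lambda_F}{\Lambda_g}=\epsilon\sum_i\sigma_i\,\mathbb I\{g(X_i)\ne F(X_i)\},$$
where $\sigma_i=-1$ if report $i$ was flipped and $\sigma_i=1$ otherwise. Given $F$, this is an i.i.d. sum with mean $N\mu(g\ne F)$. By symmetrization and (1), its largest deviation from the mean over $g\in\mathcal F$ has expectation at most $C\epsilon\sqrt{dn}$. Hence
$$\mathbf E\nu_1\ge N\,\mathbf E\,r_{\mu,F}(X_1)-C\epsilon\sqrt{dn}-d\log(n+1)\ge\kappa N-o(n),$$
uniformly over populations. ∎
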